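# STOCHASTIC APPROXIMATION WITH POSITIVE FEEDBACK: CONVERGENCE AND CHAOS WITHOUT IRREDUCIBILITY

Claude

*Autonomous unpublished manuscript*

We study constant step size algorithms with nondegenerate, light-tailed noise whose mean field has only positive feedback but is not irreducible. If the mean field is a cascade of cooperative irreducible blocks, the algorithm approaches, in time average and at an explicit polynomial rate, the equilibria that are not linearly unstable, as long as it stays in a compact set. If one block of dimension four is allowed to lose irreducibility, this fails completely. Given a compactly supported ergodic measure of any smooth flow, we construct a $C^\infty$ dissipative cooperative mean field whose stationary laws converge, along a sequence of step sizes, to a mixture of copies of that measure. The noise is standard Gaussian, except that the variance of one coordinate depends slightly on the state. The first result is applied to learning in coordination games.

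## 0. Introduction.

Consider the algorithm

$$X_{n+1}-X_n=\varepsilon\,\big(F(X_n)+U_{n+1}\big),\tag{1}$$

where $F$ is a vector field on $\mathbf R^m$ and $U_n$ is a centered noise. Benaïm and Hirsch (1999) proved that if $F$ is cooperative, irreducible and dissipative, and the noise is nondegenerate in the sense of large deviations, then limits of stationary laws as $\varepsilon\to0$ are carried by stable equilibria. Jiang, Sheng and Wang (2024) obtained the analogue for diffusions. Decreasing step sizes were treated by Benaïm (2000) and Benaïm and Faure (2012). Thus noise removes the arbitrary dynamics that Smale's (1976) construction places inside cooperative systems.

These works assume that $DF(x)$ is irreducible at every point. This excludes hierarchical networks, and it excludes interactions that saturate. The assumption might be thought technical. No cooperative system has an attracting periodic orbit [Hirsch (1985)], and neither does any system without negative feedback loops [Angeli, Hirsch and Sontag (2009)]. This agrees with the rule of Thomas (1981) that sustained oscillation requires negative feedback.

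We show that the two ways of losing irreducibility have opposite effects.

*Hierarchy is harmless.* If $F$ is a cascade of cooperative irreducible blocks, coupled with arbitrary signs, then (1) spends most of its time near equilibria. The bound holds in finite time, from any initial condition in a compact set, with no assumption on the equilibria. The rate appears to be new even for one block, where it is optimal up to logarithms.

*Saturation permits everything.* There are smooth cooperative algorithms, satisfying every assumption of Benaïm and Hirsch except irreducibility, with a limiting measure that gives no mass to the equilibria. That measure can be carried by periodic orbits, or by copies of any prescribed chaotic system running at its original speed.

The construction uses Smale's embedding and two known phenomena. Waves in a ring with positive feedback can be exponentially long-lived [Horikawa and Kitajima (2009)], and state-dependent noise can favor particular states [Landauer (1975)]. In our example such a wave resets an unstable copy of the prescribed dynamics before the instability has time to grow. The wave must be launched very accurately, which happens only by chance. A tiny change in the variance of one coordinate reveals whether a launch has succeeded, and launches are repeated until one does.

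The results are stated in Section 1 and their hypotheses discussed in Section 2. Section 3 contains the deterministic estimates. The two theorems are proved in Sections 4 and 5, and Section 6 treats games.

TERMINOLOGY. We use the maximum norm and the coordinatewise order, and write $\mathbf 1=(1,\dots,1)$. A *box* is a product of intervals. A matrix is *cooperative* if its off-diagonal entries are nonnegative; a $1\times1$ matrix counts as irreducible. A vector field is cooperative, or irreducible, if its Jacobian is so everywhere. It is *dissipative* if it has a compact global attractor. A compact invariant set is *attractor-free* if the restricted flow has no proper attractor.

We put $X(t)=X_{\lfloor t/\varepsilon\rfloor}$. A path $z$ is a *$\theta$-solution* for a field $f$ if

$$\Big|z(t)-z(s)-\int_s^tf(z(t'))\,dt'\Big|\le\theta\qquad\text{whenever }0\le t-s\le1.$$

## 1. Hypotheses and main results.

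Throughout, $F$ is $C^1$ and (1) is adapted to a filtration $\{\mathscr F_n\}$.

HYPOTHESIS 1.1. *There is $c_0>0$, independent of $n$ and $\varepsilon$, such that*

$$\mathbf E(U_{n+1}|\mathscr F_n)=0,\qquad \mathbf E(e^{c_0|U_{n+1}|}|\mathscr F_n)\le2,\qquad \mathbf E(U_{n+1}U_{n+1}^T|\mathscr F_n)\ge c_0I.$$

We call $F$ a *cascade with $k$ blocks* if the coordinates can be grouped as $x=(x^1,\dots,x^k)$ so that $F^j$ depends only on $x^1,\dots,x^j$.

HYPOTHESIS 1.2. *On an open box $O$, the field $F$ is a cascade with $k$ blocks, and each diagonal block $\partial F^j/\partial x^j$ is cooperative and irreducible at every point.*

No sign condition is imposed between different blocks, so the flow need not be monotone.

*Main results.* Let $\lambda(x)$ be the largest real part of an eigenvalue of $DF(x)$, and set

$$R_\eta(x)=|F(x)|+(\lambda(x)-\eta)^+.$$

THEOREM 1.3. *Assume Hypotheses 1.1 and 1.2. Let $\eta>0$, let $Q\subset O$ be a compact box and let $\zeta=\inf\{n:X_n\notin Q\}$. There is $C=C(F,Q,c_0,\eta)$ such that for all $\varepsilon<1/2$, all $n\ge1$ and every initial condition,*

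$$\frac1n\,\mathbf E\sum_{i<n\wedge\zeta}R_\eta(X_i)\le C\,|\log\varepsilon|^2\Big(\sqrt\varepsilon+\frac1{n\varepsilon}\Big)^{2^{1-k}}.$$

COROLLARY 1.4. *Suppose also that $O=\mathbf R^m$ and $F$ is dissipative. Then every limit point, as $\varepsilon\to0$, of a tight family of stationary laws of (1) is carried by $\{F=0,\ \lambda\le0\}$.*

PROOF. By dissipativity, the $\theta$-solutions issuing from a given compact set remain in some compact box when $\theta$ is small. By (2) below, the process remains in that box up to time $\varepsilon^{-1/2}$ with probability tending to one. Theorem 1.3, stationarity and tightness give $\mathbf E\min(R_\eta(X_0),1)\to0$ for every $\eta>0$. □

For the second theorem the noise is

$$U_{n+1}=\operatorname{diag}(\sigma(X_n),1,\dots,1)\,\xi_{n+1},$$

where the $\xi_n$ are independent standard Gaussian vectors.

THEOREM 1.5. *There is an absolute constant $m_0$ with the following property. Let $G$ be a $C^\infty$ vector field on $\mathbf R^d$ and $\pi$ a compactly supported ergodic invariant probability measure of $G$. Put $m=2d+m_0$. There exist a bounded, dissipative, cooperative $C^\infty$ field $F$ on $\mathbf R^m$, a $C^\infty$ function $\sigma:\mathbf R^m\to[1,2]$ and a sequence $\varepsilon_i\to0$ such that:*

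(i) *For small $\varepsilon$ the chain (1) has a unique invariant law $\mu^\varepsilon$. These laws are tight, and $\mu^{\varepsilon_i}$ converges to an invariant measure $\mu$ of $F$.*

(ii) *Almost every ergodic component of $\mu$ is the image of $\pi$ under an affine embedding $\mathbf R^d\to\mathbf R^m$ which carries $G$ to $F$ on the support of $\pi$.*

(iii) *$F$ is a cascade whose blocks are all irreducible, except for one of dimension four.*

*For any fixed $j$, the function $\sigma$ can be taken arbitrarily $C^j$-close to $1$.*

Unless $\pi$ is a point mass, $\mu$ therefore gives measure zero to the equilibria.

## 2. Discussion of hypotheses.

*The noise.* Put $\nu=\sqrt\varepsilon\,|\log\varepsilon|$. Under Hypothesis 1.1, Bernstein's martingale inequality shows that, outside an event of probability $O(\varepsilon^a)$ for every $a$,

$$X(t)\text{ is a }\nu\text{-solution for }F\text{ on }[0,1/\varepsilon]\text{ while it stays in a given compact set.}\tag{2}$$

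In Theorem 1.5 the drift is bounded and the noise is uniformly elliptic and Gaussian. Theorem 2.2 of Benaïm and Hirsch (1999) therefore gives their large deviation hypothesis, with a nondegenerate quadratic gauge. Only irreducibility is missing from the assumptions of their main theorem.

*Feedback loops.* Suppose that every derivative $\partial F_i/\partial x_j$, $i\ne j$, lying on a feedback loop never vanishes, and that every such loop is positive. After changing the signs of some coordinates, Hypothesis 1.2 holds with the strongly connected components as blocks. So Thomas's rule survives small noise when the loops are strict. By Theorem 1.5 it can fail when they are not.

*Scope of the conclusions.* For $k=1$, the example $F(x)=-x$ shows that both terms in Theorem 1.3 are needed. We do not claim that the exponent is optimal for $k>1$.

In Corollary 1.4, the condition $\lambda\le0$ cannot be replaced by Lyapunov stability. With $w$ as in Section 5, the dissipative cooperative cascade $\dot y=-y^3$, $\dot z=y-w(z)$ has no stable equilibrium, since $\int y\,dt$ diverges when $y(0)\neq0$.

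The constant $m_0$ is very large, and our example is not analytic. We leave open whether it can be realized with $\sigma\equiv1$.

## 3. Approximate solutions and attractor-free sets.

In this section $f$ is a globally Lipschitz $C^1$ field on $\mathbf R^d$ that is cooperative, irreducible and dissipative. Its flow is $\Phi$, the function $\lambda$ refers to $Df$, and all $\theta$-solutions lie in a compact box $Q$. We use four known facts.

(a) An attractor-free set is either unordered or a totally ordered arc of equilibria [Hirsch (1999); Benaïm and Hirsch (1999), Theorem 3.3].

(b) Consider $\theta_n$-solutions of duration at least one, where $\theta_n$ and the distance between the two endpoints tend to zero. The Hausdorff limits of their ranges are exactly the attractor-free subsets of $Q$. This is the description of attractor-free sets by chain transitivity [Conley (1978)]. In particular, the union $\mathscr R$ of these sets is compact.

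(c) There are $c,C,\gamma>0$ with the following property. If the orbit of $z$ stays in $Q$ and $t\ge1$, then every entry of $D\Phi_t(z)$ is at least $c\|D\Phi_t(z)\|$, and

$$D\Phi_t(z)=P+E,\qquad\|E\|\le Ce^{-\gamma t}\|D\Phi_t(z)\|,\tag{3}$$

where the range of $P$ is spanned by a vector with entries in $[c,1]$. This is Birkhoff's (1957) contraction theorem applied to the positive matrices $D\Phi_1$; see Sontag (2026) for an exposition of the resulting alignment of velocities. The constants are uniform over compact families of fields.

(d) For a continuous subadditive cocycle over a compact flow, the uniform growth rate is the supremum of the growth rates of the ergodic measures [Schreiber (1998)].

For $a>0$ define

$$A_a=\{z\in Q:f(z)=0,\ \lambda(z)\le a\},\qquad B_a=\mathscr R\setminus\{z:f(z)=0,\ \lambda(z)<a\}.$$

Fix $0<\eta<\gamma/4$.

LEMMA 3.1. *The sets $B_\eta$ and $B_{2\eta}$ are compact and invariant. No attractor-free subset of $Q$ meets both $A_\eta$ and $B_{2\eta}$. For all large $\tau$, we have $D\Phi_\tau\mathbf 1\ge e^{3\eta\tau/4}\mathbf 1$ on $B_\eta$.*

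PROOF. Let $p\in Q$ be an equilibrium with $\lambda(p)<\gamma$. For large $\tau$, the error $E$ in (3) at $p$ is as small as we wish. Hence, for $z,z'$ near $p$, either $\Phi_\tau z$ and $\Phi_\tau z'$ are strictly ordered, or $|\Phi_\tau z-\Phi_\tau z'|\le|z-z'|/2$.

Let $K\subset Q$ be attractor-free and contain a point sufficiently close to $p$. If $K$ is unordered, then $\Phi_\tau$ contracts $K$ near $p$. It thus has a locally unique attracting fixed point in $K$. This point is an equilibrium and an attractor of $\Phi|K$, so it is all of $K$. If $K$ is a nondegenerate ordered arc of equilibria, limits of secants give nonnegative null vectors of $Df$. Then $\lambda=0$ on $K$ by the Perron–Frobenius theorem. In both cases $K$ consists of equilibria and $\lambda$ is constant on it. This proves the first two assertions.

Now consider an ergodic measure on $B_\eta$. If it is a point mass, its top Lyapunov exponent is at least $\eta$. Otherwise a typical point $z$ is recurrent and not an equilibrium. The vector $f(\Phi_tz)=D\Phi_t(z)f(z)$ is then never strictly positive or strictly negative, since the orbit would become monotone. By (3),

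$$|f(\Phi_tz)|\le C'e^{-\gamma t}\|D\Phi_t(z)\|\,|f(z)|,$$

and recurrence shows that the exponent is at least $\gamma$. Apply (d) to the subadditive cocycle $-\log\min_i(D\Phi_t\mathbf 1)_i$. □

LEMMA 3.2. *For every small $r>0$ there are $\theta_0>0$ and $J$ such that the time interval of any $\theta_0$-solution can be cut into at most $J$ pieces of the following kinds: pieces of length at most one, pieces spent within $r$ of $A_{2\eta}$, and pieces spent within $r$ of $B_\eta$.*

PROOF. For small $r$ and $\theta_0$, the number of round trips between the $r$-neighborhoods of $A_\eta$ and $B_{2\eta}$ is bounded. Otherwise let $r,\theta_0\to0$ while the number of trips tends to infinity. The pigeonhole principle gives almost closed segments visiting both neighborhoods, and (b) contradicts Lemma 3.1.

Fix $r$. The same argument bounds, for small $\theta_0$, the number of intervals $[i,i+1]$ in which the path reaches distance $r$ from $\mathscr R$. Remove these intervals. What remains can be cut into boundedly many pieces, each avoiding one of the two neighborhoods. Since $\mathscr R\setminus B_{2\eta}\subset A_{2\eta}$ and $\mathscr R\setminus A_\eta\subset B_\eta$, these pieces have the required form. □

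LEMMA 3.3. *There are $r,C>0$ such that, for every cooperative field $g$ sufficiently $C^1$-close to $f$ near $Q$, every $\theta$-solution for $g$ that stays within $r$ of $A_{2\eta}$ on $[0,T]$ satisfies*

$$\int_0^T|g(z(t))|\,dt\le C(1+\theta T).$$

PROOF. Take $\tau$ large, then $r$ small. Let $\Psi$ be the flow of $g$, and put $z_i=z(i\tau)$ and $W_i=g(z_i)$. Gronwall's inequality gives

$$|z_{i+1}-\Psi_\tau z_i|\le C_1\theta,\qquad W_{i+1}=D\Psi_\tau(z_i)W_i+O(\theta).$$

The matrix $D\Psi_\tau(z_i)$ is as close as we wish to a matrix $P$ of the form in (3). Take $C_2$ large, and call $i\ge1$ *fast* if $|W_i|>|W_{i-1}|/2+C_2\theta$. At a fast index the term $PW_{i-1}$ dominates, so $\pm W_i\ge(c/2)|W_i|\mathbf 1$.

Suppose the sign is positive. For large $C_2$,

$$\Psi_\tau z_i-z_i=\int_0^\tau D\Psi_t(z_i)W_i\,dt\ge(c'|W_i|+C_1\theta)\mathbf 1.$$

Monotonicity and induction give $z_j\ge z_i+c'|W_i|\mathbf 1$ for all $j>i$. Since $Q$ is bounded, so is the sum of $|W_i|$ over the positive fast indices. The negative ones are treated in the same way. Therefore

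$$\sum|W_i|\le C+\tfrac12\sum|W_i|+C_2\theta T/\tau.$$

Finally, $|g(z(t))|\le C(|W_i|+\theta)$ on $[i\tau,(i+1)\tau]$. □

## 4. Proof of Theorem 1.3.

Let $c:\mathbf R^m\to O$ act coordinatewise, with positive bounded derivatives and relatively compact range, and equal the identity on $Q$. Replacing $F$ by $F(c(x))+c(x)-x$ does not affect the process before $\zeta$. We may thus apply Section 3 to each block, with the earlier blocks frozen.

Fix $j$. Write $y=(x^1,\dots,x^{j-1})$ and $z=x^j$, so that their mean dynamics is $\dot y=g(y)$, $\dot z=f(z,y)$. For $j=1$ the variable $y$ is absent. The next lemma is an escape estimate in the spirit of Pemantle (1990). It uses the order in place of a smooth invariant manifold.

LEMMA 4.1. *Let $g(y_*)=0$, and suppose that the eigenvalues of $Dg(y_*)$ have real part less than $\eta/2$. Let $B_\eta$ be the set associated with $f(\cdot,y_*)$, and let $V$ be the $r$-neighborhood of $\{y_*\}\times B_\eta$. There are $r,p,C>0$ such that, for small $\varepsilon$ and conditionally on any past, $(y,z)$ leaves $V$ within time $C|\log\varepsilon|$ with probability at least $p$.*

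PROOF. Let $\Psi=(\Psi^1,\Psi^2)$ be the time-$\tau$ map and put $\Lambda=e^{\eta\tau/2}$. Take $\tau$ large and then $r$ small. By Lemma 3.1 and monotonicity in $z$, any two points of $V$ satisfy

$$|\Psi^1(y')-\Psi^1(y)|\le\Lambda|y'-y|,\tag{4}$$

$$\Psi^2(y',z')\ge\Psi^2(y,z)+(4\Lambda a-C_1|y'-y|)\mathbf 1\quad\text{if }z'\ge z+a\mathbf 1,\ 0\le a\le r.\tag{5}$$

Fix the starting point $Z_0$. Say that a sequence $Z_i=(y_i,z_i)$ has *level* $l$ if

$$|Z_1-\Psi Z_0-lM\sqrt\varepsilon\,(0,\mathbf 1)|\le M_0\sqrt\varepsilon,\qquad|Z_{i+1}-\Psi Z_i|\le M_0\sqrt\varepsilon\,(2\Lambda)^i\quad(i\ge1).$$

Take two sequences in $V$ of levels $l$ and $l+1$. If $M/M_0$ is large, (4) and (5) give inductively

$$|y_i'-y_i|\le4M_0\sqrt\varepsilon\,(2\Lambda)^{i-1},\qquad z_i'\ge z_i+a_i\mathbf 1,\qquad a_i=\tfrac12M\sqrt\varepsilon\,(2\Lambda)^{i-1}.$$

These bounds hold up to the first index $i_\varepsilon=O(|\log\varepsilon|)$ with $a_{i_\varepsilon}>r$. Choose $l_0$ with $l_0r>\operatorname{diam}V$. Then for some $l\in\{0,\dots,l_0\}$, no sequence of level $l$ stays in $V$ up to $i_\varepsilon$.

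It remains to show that the process, sampled at multiples of $\tau$, has each level $l\le l_0$ with probability bounded below. By Doob's and Gronwall's inequalities, the conditions for $i\ge1$ hold with conditional probability at least $1/2$ if $M_0$ is large.

For the first condition, put $v=lM(0,\mathbf 1)$ and fix $h>0$ with $h$ and $h|v|$ small. During $[\tau-h,\tau]$, tilt the conditional law of the $(y,z)$-noise exponentially, with parameter $\sqrt\varepsilon\,\Gamma_n^{-1}v/h$, where $\Gamma_n$ is its conditional covariance. The tilted noise has mean $\sqrt\varepsilon\,v/h+O(\varepsilon)$. For small $\varepsilon$, its second moment is bounded independently of $v$ and $h$. So the first condition has tilted probability at least $1/2$, with $M_0$ independent of $M$. The relative entropy $H$ of the tilt is bounded, since each of its $O(1/\varepsilon)$ steps contributes $O(\varepsilon)$. By the entropy inequality, the original probability is at least $e^{-2H}/4$. □

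PROOF OF THEOREM 1.3. We may take $\varepsilon$ small. By cutting long time intervals into pieces, we may assume $1\le T=n\varepsilon\le\varepsilon^{-1/2}$. Choose $\eta_k>0$ with $3\eta_k\le\eta$ and $4\eta_k<\gamma$, where $\gamma$ serves for all the frozen blocks on $Q$. Put $\eta_{j-1}=\eta_j/10$. Let $\lambda_i$ be the principal eigenvalue of the $i$th diagonal block, and set

$$S_j=\sum_{i\le j}\big(|F^i|+(\lambda_i-3\eta_i)^+\big),\qquad\ell=|\log\varepsilon|^2,\qquad\theta_j=\ell\,(\sqrt\varepsilon+1/T)^{2^{1-j}}.$$

Since $R_\eta\le S_k$, it suffices to prove by induction that, with probability $1-O(\varepsilon)$,

$$\int_0^{T\wedge\varepsilon\zeta}S_j(X(t))\,dt\le C\theta_jT.\tag{6}$$

We work on the event (2). We may assume that $\theta_j$ is small, since otherwise (6) is trivial.

Every zero $y_*$ of $S_{j-1}$ satisfies the assumption of Lemma 4.1 with $\eta_j$. Choose $r$ so that Lemmas 3.2, 3.3 and 4.1 apply to $f(\cdot,y_*)$, and so that $\lambda_j\le3\eta_j$ within $r$ of $\{y_*\}\times A_{2\eta_j}$. Choose a ball about $y_*$, of radius at most $r$, so small that two things hold while $y$ is in it: $z$ is a $\theta_0$-solution for $f(\cdot,y_*)$, and Lemma 3.3 applies to $f(\cdot,y)$. Finitely many concentric balls of half the radius cover the zeros of $S_{j-1}$ in the projection of $Q$.

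Iterate Lemma 4.1 and sum over the starting times. With probability $1-O(\varepsilon)$, no stay in any of the corresponding sets $V$ lasts longer than $C\ell$.

Cut time into successive *windows*, ending each when $y$ has moved by more than $\theta_j$. For $j=1$ there is one window. For $j>1$, a complete window $[s,t)$ satisfies

$$\theta_j<\int_s^tS_{j-1}+\nu(t-s+1).$$

We have $2\nu\le\theta_j$ and $\nu\le\theta_{j-1}=\theta_j^2/\ell$. By the induction hypothesis, there are at most $1+C\theta_jT/\ell$ windows.

If $y$ avoids all the half-size balls during a window, then $S_{j-1}$ is bounded below there. Such windows have total length $O(\theta_{j-1}T)$.

During any other window $I$, the variable $y$ stays in one full-size ball, and Lemma 3.2 applies. The short pieces and the pieces near $B_{\eta_j}$ have total length $O(\ell)$. On the remaining pieces $\lambda_j\le3\eta_j$, and $z$ is a $C\theta_j$-solution for the field frozen at the initial value of $y$. Lemma 3.3 gives

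$$\int_I(S_j-S_{j-1})\le C(\ell+\theta_j|I|).$$

Summing over the windows and using $\ell\le\theta_jT$ proves (6). □

## 5. Proof of Theorem 1.5.

We first construct a field $F_N$ tuned to a single step size $\varepsilon_N$. We then merge a sequence of these fields into one. Asymptotic notation refers to $N\to\infty$. An event is *negligible* if its probability is $O(N^{-a})$ for every $a$.

*The construction.* Fix the following smooth functions, which act coordinatewise on vectors.

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'\le2$ and $\chi(t)+\chi(1-t)=1$. Put $u(t)=\chi(50t+1/2)$, which varies only on $[-0.01,0.01]$.
- $w$ is odd and vanishes on $[-10,10]$. Elsewhere $0<w'\le1$, with $w'=1$ near infinity. Put $\iota(t)=t-w(t)$.
- $\varphi$ is nondecreasing, constant near $\pm\infty$, and equal to $t+t^2$ for $|t|\le1/4$.
- $\psi:\mathbf R\to[0,1]$ is supported in $[-0.7,-0.3]$, and $\{\psi=1\}=[-0.6,-0.4]$.
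- $\omega(t)=\log(1+e^t)$. Thus $\omega>0$ and $\omega(t)-\omega(-t)=t$.

For $0\le\delta\le1$ let $f_+(t)=(1-t)(1-\psi(t))+\delta\psi(t)$ and $f_-(t)=-f_+(-t)$. Then $f_+\ge f_-$, so the *ring field*

$$f_j(x)=u(x_{j-1})f_+(x_j)+u(-x_{j-1})f_-(x_j),\qquad j\in\mathbf Z/4\mathbf Z,$$

is cooperative. Let $C_0\ge1$ be a Lipschitz constant for $f$, valid for all $\delta$. Put $x^\circ=(-\frac12,-1,\frac12,1)$.

Following Smale, identify $\mathbf R^d$ with $\{\sum z_i=0\}\subset\mathbf R^{d+1}$. Let $\tilde G$ be a compactly supported smooth field on $\mathbf R^{d+1}$ that agrees with $G$ on $\operatorname{supp}\pi$. Set

$$\hat G(z)=\tilde G(z)+\Lambda_0\arctan\Big(\sum z_i\Big)\mathbf 1-Mw(z/M).$$

For large $\Lambda_0$ this field is cooperative and irreducible. It has a Lipschitz constant $\Lambda\ge1$ independent of $M$. Define

$$\kappa=10^5,\qquad A=13\kappa,\qquad b=\lceil10C_0A\rceil,\qquad L=10A\Lambda,$$

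$$\delta=\frac{0.08}{A\log N},\qquad\rho=N^{-20},\qquad T_1=N^{21},\qquad T=N^{12\kappa}.$$

The state consists of:

- three *filters* $y^0\in\mathbf R^{b-1}$ and $y^1,y^2\in\mathbf R^b$, whose last coordinates are denoted $Y^0,Y^1,Y^2$;
- two scalar *detectors* $q^1,q^2$ and two scalar *switches* $s^1,s^2$;
- the *ring* $x\in\mathbf R^4$ and two *oscillators* $z^1,z^2\in\mathbf R^{d+1}$.

With the convention $y^i_0=0$, the field $F_N$ is

$$\dot y^i_j=\iota(y^i_{j-1})-\iota(y^i_j)/N-w(y^i_j),\tag{7}$$

$$\dot q^i=\rho g\,[\varphi(\pm Y^0)-v_0]-\rho\,\iota(q^i)-w(q^i),\tag{8}$$

$$\dot s^i=2\chi\big(a^i+2\chi(s^i-2)-2\big)-1-w(s^i),\qquad a^i=3\chi(q^i-1)\chi(Y^i-1),\tag{9}$$

$$\dot x=Lf(x)+2C_0L\,[\chi(s^1)\,\omega(x^\circ-x)-\chi(s^2)\,\omega(x-x^\circ)],\tag{10}$$

$$\dot z^1=\hat G(z^1)+3\Lambda\,[u(x_3)\,\omega(c-z^1)-u(-x_1)\,\omega(z^1-c)].\tag{11}$$

In (8) the sign is $+$ for $i=1$ and $-$ for $i=2$. The equation for $z^2$ is (11) with $x_1$ and $x_3$ exchanged. After reversing the signs of $y^2,q^2,s^2$, the field is cooperative. We keep the present signs until the last step.

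Let $\Delta=(x_1+x_3)^2+(x_2+x_4)^2$ and

$$\mathscr B=\{s^1\ge0\}\cup\{s^2\ge0\}\cup\{|x_1|\le0.01,\ |x_2|\le0.8\}\cup\{|x_2|\le0.01,\ |x_1|\le0.8\}.$$

Let $D_1$ be a smooth $[0,1]$-valued function with bounded derivatives, equal to $1$ on $\mathscr B$ and to $0$ outside its $0.01$-neighborhood. Define the *defect*

$$D=1-(1-D_1)e^{-\Delta}.$$

The noise in $y^0_1$ has variance $\sigma_N^2=1+D/N$. All other variances equal one.

It remains to choose $\varepsilon_N,v_0,g,c$ and $M$.

A *linear filter* is the algorithm for (7) with $w=0$ and $\iota(t)=t$. With unit noise, the stationary variance of its $j$th coordinate is asymptotic to a constant times $\varepsilon N^{2j-1}$. Choose $\varepsilon=\varepsilon_N$ so that this variance is $1/(\kappa\log N)$ for $j=b$. Then

$$\varepsilon=N^{1-2b+o(1)},\qquad\nu\le N^{-(3C_0+1)A}.\tag{12}$$

A linear filter that stays in $[-10,10]$ also solves the algorithm for (7). Since $\partial\dot y_j/\partial y_j\le-1/N$, two solutions with the same noise and bounded initial values satisfy

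$$|y(t)-y'(t)|\le N^{O(1)}e^{-t/(2N)}.\tag{13}$$

Let $\tilde Y_n$ be the part of the output of linear filter $0$ that is due to the last $\lceil N^2/\varepsilon\rceil$ noise terms. Let $v_0$ be its variance for unit noise, and $v_1$ the contribution of the first coordinate to $v_0$. Both are $N^{-2+o(1)}$. Put $g=N^6/v_1=N^{8+o(1)}$.

Let $z^*\in\operatorname{supp}\pi$ be a point whose forward orbit equidistributes for $\pi$. Let $\bar x$ solve $\dot{\bar x}=L(1-\bar x)$, with $\bar x(0)=-0.01$ and $\bar x(t_*)=0.01$. Omit for the moment the last term of $\hat G$, so that $\hat G$ is bounded. Given $z^\circ$, set $c=z^\circ-\hat G(z^\circ)/(3\Lambda)$ and solve

$$\dot z=\hat G(z)-3\Lambda\,u(-\bar x(t))(z-c),\qquad z(0)=z^\circ.\tag{14}$$

The map $z^\circ\mapsto z(t_*)$ is continuous and at bounded distance from the identity. By Brouwer's theorem it is onto. Choose $z^\circ$ so that $z(t_*)=z^*$. Then choose $M$ so large that the omitted term vanishes along this path and on $\operatorname{supp}\pi$.

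Each component of $F_N$ points strictly inward when the corresponding coordinate is large, uniformly in $N$. We start the algorithm in a fixed bounded set and discard the negligible event on which (2) fails. The path is then a uniformly bounded $\nu$-solution on $[0,T]$.

PROPOSITION 5.1. *Let $\mu$ be any limit point of the expected occupation measures on $[0,T]$. Then:*

(∗) *$\mu$-almost surely $\Delta=0$ and $|x_j|\ge0.01$ for all $j$. Given $x_1>0$, the pair $(z^1,z^2)$ has law $\pi\otimes\delta_{z^\circ}$. Given $x_1<0$, it has law $\delta_{z^\circ}\otimes\pi$.*

The proof takes four lemmas.

*The ring and the oscillators.* The first lemma shows that an accurately launched ring stays accurate. The second shows that an accurate ring produces (∗).

LEMMA 5.2. *Suppose that at some time $|x-x^\circ|=o(1)$ and $|x_1+x_3|+|x_2+1|+|x_4-1|=O(N^{-4})$. Then $D\le N^{-7}$ from that time until $T$, as long as $s^1,s^2\le-1$.*

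PROOF. Consider first the equation $\dot x=Lf(x)$. While $x_2\le-0.01$ and $x_4\ge0.01$, the pairs $(x_1,x_2)$ and $(-x_3,-x_4)$ evolve independently, by the same planar system.

Let $\Gamma$ be the solution of that system through $(-\frac12,-1)$. Its first coordinate leaves the slow zone $[-0.6,-0.4]$, crosses zero, and tends to $1$ at rate $L$. Its second coordinate then enters the slow zone and reaches $-\frac12$ at a time

$$\ell=\frac{0.2+o(1)}{L\delta}=\frac{(2.5+o(1))A\log N}{L}.$$

Start instead at $(-\frac12+\alpha,-1+e)$, with $|\alpha|,|e|\le0.02$. If $e=0$, the solution is $\Gamma(t+\alpha/(L\delta))$. At time $\ell$ its second coordinate is exactly $-\frac12+\alpha$. Its first coordinate has been relaxing for a time at least $0.08/(L\delta)$, so it equals $1+O(N^{-A})$.

A nonzero $e$ is reduced by the factor $e^{-0.08/\delta}=N^{-A}$ before the first coordinate leaves the slow zone. The crossing of $[-0.01,0.01]$ takes bounded time. Afterward the second coordinate obeys a scalar autonomous equation with initial speed at least $L$, so the remaining error is a time shift of order $|e|N^{-A}$. Thus the solution is $\Gamma(t+\alpha/(L\delta))+O(|e|)$ on $[0,\ell]$, and the time-$\ell$ map of the ring is

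$$x\mapsto(1,x_1,-1,x_3)+O(N^{-A}).\tag{15}$$

After a cyclic relabeling, the image is a state of the same form.

For the algorithm, Gronwall's inequality adds an error $O(\nu\ell e^{C_0L\ell})=O(N^{-A})$, by (12). We may therefore iterate (15) up to time $T$, with total error $O(TN^{-A})=O(N^{-\kappa})$. The offsets $\alpha$ of the two pairs always differ by $O(N^{-4})$. Hence $\Delta=O(N^{-8}\delta^{-2})$ at all times.

Whenever $|x_j|\le0.02$, the next coordinate has been moving away from $\pm1$ for a time at most $0.04/L$, so $|x_{j+1}|\ge0.9$. Together with the bound on $\Delta$, this gives $D_1=0$. Therefore $D\le\Delta\le N^{-7}$. □

LEMMA 5.3. *Suppose that $D\le N^{-2}$ throughout an interval of length $\log^2N$. Then every limit point of the occupation measures of such intervals satisfies (∗).*

PROOF. The state avoids $\mathscr B$, and $\Delta=O(N^{-2})$. So $(x_1,x_2)$ is an $O(1/N)$-solution of the planar system obtained by putting $x_3=-x_1$ and $x_4=-x_2$ in $\dot x=Lf(x)$. This system commutes with quarter turns.

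After a bounded time, $|x_j|\le1.01$. While both coordinates lie outside $[-0.01,0.01]$, one of them drifts toward that interval with speed at least $L\delta\gg1/N$. Within time $O(\log N)$ we therefore reach, up to a quarter turn, a state with $|x_1|\le0.01$. Since $\mathscr B$ is avoided, we may take $x_2<-0.8$ there.

Now $x_1$ has drift $L(1-x_1)$, and it passes $0.01$ while $x_2<-0.7$. Then $x_2$ crosses the slow zone and reaches $-0.01$ after a time $(1+o(1))\ell$, by which time $x_1>0.8$. This is the previous state turned by a quarter.

Thus $x_1$ alternates between phases $x_1\le-0.01$ and $x_1\ge0.01$, each of length $(2+o(1))\ell$. All crossings of $[-0.01,0.01]$ take bounded time. The upward crossings of $x_1$ follow $\bar x$ with error $O(1/N)$.

During a low phase, (11) is $\dot z^1=\hat G(z^1)-3\Lambda(z^1-c)+O(1/N)$. This contracts toward $z^\circ$ at rate $2\Lambda$. By (14), the next high phase begins with

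$$|z^1-z^*|=O\big(e^{-(4+o(1))\Lambda\ell}+1/N\big).$$

During that phase, $z^1$ is an $O(1/N)$-solution for $\hat G$. Errors grow by at most $O(e^{3\Lambda\ell})=N^{3/4+o(1)}$. So $z^1$ follows the orbit of $z^*$ with error $o(1)$, for a time tending to infinity. The same reasoning applies to $z^2$ with the phases exchanged. □

*The detectors.* The predictable variance of the martingale sum $\tilde Y_n$ is

$$V_n=v_0+v_1\bar D_n/N,$$

where $\bar D_n$ is an average, with fixed nonnegative weights, of the last $\lceil N^2/\varepsilon\rceil$ values of $D$.

LEMMA 5.4. *Outside a negligible event, on $[T_1,T]$ we have $q^i=p^i+e^i$, where $|e^i|\le0.01$ and $p^i$ follows the Euler scheme for*

$$\dot p=\rho\,(N^5\bar D-p)-(1-\rho)\,w(p+e^i).\tag{16}$$

*Moreover, $q^i\ge-1$ and $|q^1-q^2|\le0.1$ on this interval.*

PROOF. Starting from $0$ at time $2N^2$, define

$$e^i_{n+1}=(1-\varepsilon\rho)e^i_n+\varepsilon\rho g\,[\varphi(\pm Y^0_n)-V_n]+\varepsilon\xi_{n+1},$$

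where $\xi$ is the noise of $q^i$. Then (16) holds exactly. The terms $\varepsilon\xi$ contribute a Gaussian variable of variance $O(\varepsilon/\rho)$.

All coordinates of linear filter $0$, started at zero, have $L^a$ norms $O(1/N)$ for every $a$. Hence (13) shows that, outside a negligible event, the bracket differs by $O(e^{-N/3})$ from

$$H_n=\pm\tilde Y_n+\tilde Y_n^2-V_n.$$

Put $h=\lceil N^2/\varepsilon\rceil$. The variables $H_n$ have bounded moments of every order, and $\mathbf E(H_n|\mathscr F_{n-h})=0$. Split their contribution to $e^i$ into residue classes modulo $h$. Each class is a martingale sum, so Burkholder's inequality bounds the total $L^a$ norm by

$$C_a\,h\,\varepsilon\rho g\,(\varepsilon\rho h)^{-1/2}=O(gN\sqrt\rho)=N^{-1+o(1)}.$$

There are only polynomially many steps. Markov's inequality with large $a$ gives $|e^i|\le0.01$ outside a negligible event.

The Euler map of (16) is increasing in $p$, and $w$ is nondecreasing. Hence $(|p^1-p^2|-0.02)^+$ and $(-p^i)^+$ decay at rate at least $\rho$. Since $\rho T_1=N$, the last assertions follow. □

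*Trials.* A *trial* is an interval $[t_0,t_0+T_1]$, where $t_0\ge T_1$ is a stopping time at which $q^1\ge3$.

LEMMA 5.5. *For each trial there is an event, called success, of conditional probability at least $N^{-11\kappa}$ given the past. It depends only on the noise during the trial and on independent auxiliary variables. Outside the negligible events already discarded, success implies $q^1,q^2\le1$ on $[t_0+T_1,T]$.*

PROOF. Shift time so that $t_0=0$. For $i=1,2$, let $\hat y^i$ be a linear filter driven by the noise of $y^i$ and started from an independent stationary sample. Let $\hat s^i$ follow the algorithm for (9), with the noise of $s^i$ and with $a^i=3\chi(\hat Y^i-1)$. Start it at the point $s_-$ where $w(s_-)=-1$. The two processes $(\hat y^i,\hat s^i)$ are independent, identically distributed and independent of the past.

*Step 1: a rare excursion.* Let $K(t)$ be the correlation function of $\hat Y^i$. The impulse responses of a linear filter are multiples of negative binomial sequences, hence log-concave. Their autocorrelations are symmetric and log-concave, so $K$ is nonincreasing in $|t|$. Its time scale is $N$: we have $K=1-o(1)$ for $|t|\le2\sqrt N$, and $K=o(1)$ for $|t|\ge N^{3/2}$.

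Let $E^i$ be the event that the following hold on $[0,T_1]$:

- the noise driving $(\hat y^i,\hat s^i)$ obeys the bound underlying (2);
- $|\hat y^i_j|\le N^{-1/2}$ for $j<b$;
- $\hat Y^i(N^3)\in[3,4]$ and $|\hat Y^i(t)-\hat Y^i(N^3)K(t-N^3)|\le0.05$.

The first two conditions fail with negligible probability. The event $\hat Y^i(N^3)\in[3,4]$ has probability $N^{-4.5\kappa+o(1)}$. The residual in the third condition is a Gaussian process independent of $\hat Y^i(N^3)$, with variance at most $1/(\kappa\log N)$. It exceeds $0.04$ in absolute value at some integer time with probability $O(N^{21-0.0008\kappa})=o(1)$. Outside a negligible event, it varies by $o(1)$ between integer times. Hence $\mathbf P(E^i)\ge N^{-5\kappa}$.

*Step 2: the response of a switch.* On $E^i$ we have $a^i=3$ during $[N^3-2\sqrt N,N^3]$. So $\hat s^i\ge4$ from time $N^3-\sqrt N$ until $a^i$ first falls below $1$.

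After that moment $\hat Y^i$ can rise by at most $0.1$, so $a^i\le1.6$. The drift of $\hat s^i$ is then exactly $-1$ on $[-10,2]$. From time $N^3+N^{3/2}$ on, $a^i=0$ and the drift is $-1-w(\hat s^i)$ everywhere. Consequently there is $\tau^i\in[N^3,N^3+2N^{3/2}]$ such that

$$\chi(\hat s^i(t))=\chi(\tau^i-t)+O(\nu)\quad\text{on }[N^3-\sqrt N,\,T_1],\tag{17}$$

and $\hat s^i\le-2$ on $[\tau^i+3,T_1]$.

*Step 3: coincidence.* Define success as $E^1\cap E^2\cap\{|\tau^1-\tau^2|\le N^{-4}\}$. Divide the range of $\tau^i$ into at most $N^6$ intervals of length $N^{-4}$. The two processes are independent with the same law, so the Cauchy–Schwarz inequality gives

$$\mathbf P(\text{success})\ge\mathbf P(E^1)^2N^{-6}\ge N^{-11\kappa}.$$

*Step 4: return to the actual process.* Initially $q^1,q^2\ge2.9$. Their drifts on $[2,10]$ are $O(\rho g)=o(N^{-3})$, so $q^1,q^2\ge2$ on $[0,2N^3]$. By (13), $|y^i-\hat y^i|\le e^{-N^2/5}$ on $[N^3/2,T_1]$.

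On $[N^3/2,N^3-N^{3/2}]$, both $s^i$ and $\hat s^i$ have drift $-1-w$. They approach each other at a fixed exponential rate, because $w'(s_-)>0$. Over the next $O(N^{3/2})$ time units, errors grow by at most $e^{O(N^{3/2})}$. After that, $Y^i\le1$ until $T_1$. Thus (17) also holds for $s^i$, and $s^i\le-1$ on $[\tau^i+3,T_1]$.

While $\chi(s^1)=\chi(s^2)=1$, equation (10) contracts at rate $C_0L$ toward

$$x^\circ+\frac{\delta}{2C_0}(1,0,-1,0).$$

This lasts for a time at least $\sqrt N-1$. If the two gates $\chi(s^i)$ then fell identically, the solution would stay within $O(\delta)$ of $x^\circ$ until time $\tau^1+4$, with $x_1+x_3=0$, $x_2=-1$ and $x_4=1$. On success the gates differ by $O(N^{-4})$. So Lemma 5.2 applies at time $\tau^1+4$.

Hence $D\le N^{-7}$ until $T_1$, and (16) gives $q^1,q^2\le1/2$ at that time. From then on, as long as $q^1,q^2\le1$, we have $a^1=a^2=0$, so the switches stay below $-1$. Lemma 5.2 continues to apply, and (16) keeps $q^1,q^2\le0.6$. This state therefore persists until the original time $T$. □

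PROOF OF PROPOSITION 5.1. After time $T_1$, begin a trial whenever $q^1\ge3$ and no trial is in progress. Outside a negligible event, no trial follows a success before time $T$. The index of the first success is dominated by a geometric variable of mean $N^{11\kappa}$, and $T_1N^{11\kappa}=o(T)$.

Divide $[T_1,T]$ into intervals of length $T_1$. With probability tending to one, all but a fraction $o(1)$ of them satisfy $-1\le q^1<3$ throughout. On such an interval $w(q^1)=0$, and summing (16) shows that the average of $\bar D$ is $O(N^{-5})$. The same holds for $D$ once the last $N^2+1$ time units are removed.

Along the path, $D$ is Lipschitz on unit time intervals up to an error $O(\nu)$. So a subinterval of length $\log^2N$ on which $D$ exceeds $N^{-2}$ contributes at least a constant times $N^{-4}$ to $\int D$. Such subintervals form a fraction $O(N^{-1}\log^2N)$ of the total. Lemma 5.3 applies to all the others. □

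*A single vector field.* We add two coordinates whose size reveals the step size. Let

$$\beta(r)=e^{1/r}\ \ (r<0),\qquad\beta(0)=0,\qquad\beta(r)=-\exp(-e^{1/r})\ \ (r>0).$$

LEMMA 5.6. *Put $a_N=(\log\log N)^{-2}$. There are $a_N'\to0$ such that the stationary chain $r_{n+1}=r_n+\varepsilon_N(\beta(r_n)+\xi_{n+1})$ stays in $[a_N,a_N']$ throughout $[0,T]$ with probability tending to one.*

PROOF. Stationarity of $\mathbf Er^2$ gives $\mathbf E|r\beta(r)|\le\varepsilon$. Hence $r\to0$ in probability. Also $\mathbf P(r\le-a_N)\to0$, because $e^{1/a_N}=N^{o(1)}$. Since $|\beta(r)|\le|r|$, we have $\mathbf E|\beta|\le\sqrt\varepsilon$. The expected oscillation of $r$ on $[0,T]$ is therefore $O(T\sqrt\varepsilon)=o(a_N)$.

It remains to show that $\mathbf P(|r|\le2a_N)\to0$. Put $d_N=1/(2\log\log N)$. Choose a smooth function $h$ with $h'\ge0$ supported in $[-3a_N,d_N]$, such that

$$h''\ge\frac1{10a_N}\ \text{ on }[-2a_N,2a_N],\qquad h''\ge-\frac C{d_N},\qquad|h'''|\le\frac C{a_N^2}.$$

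Then $\beta h'\ge-Ce^{-\log^2N}$. Stationarity and Taylor's formula give

$$0=\varepsilon\,\mathbf E(\beta h')+\tfrac12\varepsilon^2\,\mathbf E\big((1+\beta^2)h''\big)+O(\varepsilon^3a_N^{-2}).$$

It follows that $\mathbf P(|r|\le2a_N)=O(a_N/d_N)\to0$. □

PROOF OF THEOREM 1.5. Reverse the signs of $y^2,q^2,s^2$, so that $F_N$ is cooperative. Let $F_\infty$ be the field obtained by setting $1/N,\rho,\rho g$ and $\delta$ to zero. Both $F_N-F_\infty$ and $\sigma_N-1$ are $O(1/\log N)$ in every uniform $C^j$ norm.

Let $\theta_N$ be a smooth bump that rises from $0$ to $1$ on $[a_N/2,a_N]$ and falls back to $0$ on $[a_N',a_N'+a_N]$, with $j$th derivative $O(a_N^{-j})$. Restrict $N$ to a sequence so sparse that these bumps have disjoint supports. Write $Z$ for the old coordinates, and define

$$\Theta(r)=\int_0^r\sum_N\|F_N-F_\infty\|_\infty\,|\theta_N'(t)|\,dt,$$

$$\dot Z=F_\infty(Z)+\sum_N\theta_N(r)(F_N-F_\infty)(Z)+\big(\Theta(r)-\Theta(r')\big)\mathbf 1,$$

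$$\dot r=\beta(r),\qquad\dot r'=\beta(r'),\qquad\sigma=1+\sum_N\theta_N(r)(\sigma_N-1).$$

These functions are $C^\infty$, including at $r=0$ and $r'=0$, because $a_N^{-j}/\log N\to0$ for every $j$. Dropping finitely many $N$ makes $\sigma-1$ as small as we wish in any given $C^j$ norm.

For fixed $r,r'$, the field $\dot Z$ is a convex combination of cooperative fields plus a constant. It is nondecreasing in $r$ and nonincreasing in $r'$. Reversing the sign of $r'$ thus gives a cooperative field. It is a cascade whose only nonscalar blocks are the ring and the two irreducible oscillators. This is (iii).

Finally, compose each component with a bounded smooth function that has positive derivative and is the identity on a sufficiently large interval. This preserves the preceding properties and leaves the field unchanged on a large absorbing cube. Call the result $F$.

Each component of $F$ points inward, at a rate bounded below, when its coordinate is large. So $F$ is dissipative, and for small $\varepsilon$ the function $W(X)=\sum\cosh X_i$ satisfies

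$$\mathbf E(W(X_{n+1})|\mathscr F_n)\le(1-c_1\varepsilon)W(X_n)+C\varepsilon.$$

This gives existence and tightness of the invariant laws. Uniqueness follows from the positive transition density.

Take a limit $\mu$ along a subsequence of our step sizes $\varepsilon_N$. It is invariant for $F$ by (2), so it is carried by the global attractor. By Lemma 5.6, with probability tending to one, the $Z$-component of the stationary chain coincides on $[0,T]$ with the algorithm for $(F_N,\sigma_N)$. Proposition 5.1 shows that $\mu$ satisfies (∗). Moreover, $r=r'=0$ almost surely.

Almost every point is recurrent, and a recurrent solution of a scalar autonomous equation is constant. Going down the cascade, the filters, detectors and switches are constant along almost every orbit. By (∗), so are the values $u(x_j)$. The ring equations are then scalar as well, and $x$ is constant.

Thus, on almost every ergodic component, only one oscillator can move, and it obeys $\hat G$. The laws of this oscillator are invariant and average to $\pi$. Since $\pi$ is ergodic, almost all of them equal $\pi$. This proves (ii). □

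## 6. Application: learning in coordination games.

We use the model of Benaïm and Hirsch (1999, Section 5). A population of size $N$ is divided into $m$ groups of sizes $p_iN$, and $x_i$ is the fraction of group $i$ using action $1$ rather than action $0$. In each round one member of every group is drawn. These players revise independently, and the one from group $i$ chooses action $1$ with probability $\Psi_i(G_i(x))$. Here $G_i$ is the expected payoff advantage of action $1$, a multilinear function of the other coordinates. We assume that $\Psi_i$ is $C^1$, with $0<\Psi_i<1$ and $\Psi_i'>0$.

The process has the form (1), with $\varepsilon=1/N$ and

$$F_i(x)=\big(\Psi_i(G_i(x))-x_i\big)/p_i.$$

The zeros of $F$ are the Nash distribution equilibria.

Draw an edge $j\to i$ if $\partial G_i/\partial x_j\not\equiv0$. Call the edge *coordinating* if this derivative is nonnegative on $[0,1]^m$. Benaïm and Hirsch assume that every edge is coordinating and that the graph is strongly connected, and they let time tend to infinity before $N$.

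THEOREM 6.1. *Suppose that every edge lying on a directed cycle is coordinating. Let $k$ be the number of strongly connected components. For every $\eta>0$ there is $C$ such that, for all $N\ge3$, $n\ge1$ and every initial state,*

$$\frac1n\sum_{i<n}\mathbf E\,R_\eta(X_i)\le C\,(\log N)^2\Big(\frac1{\sqrt N}+\frac Nn\Big)^{2^{1-k}}.$$

PROOF. A nonzero multilinear function that is nonnegative on the cube is positive in its interior. Hence Hypothesis 1.2 holds on $(0,1)^m$, with the strongly connected components as blocks.

The noise is bounded and has conditionally independent coordinates. Their variances are at least $\Psi_i(1-\Psi_i)$, so Hypothesis 1.1 holds.

Since $0<\Psi_i<1$, for large $N$ every $\nu$-solution in the cube enters a fixed compact box $Q\subset(0,1)^m$ within bounded time and stays there. Cut the time interval into pieces of length at most $\sqrt N$, as in Section 4. Apply (2) and Theorem 1.3 to each piece. □

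In particular, in every coordination game of this form, connected or not, a large population spends most of its time near Nash distribution equilibria that are not linearly unstable. This holds as soon as the number of revisions per player exceeds a fixed power of $\log N$.
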